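# STEADY STATES WITHOUT LOTTERIES: AN ENTROPY CRITERION FOR NONCONVEX MODELS OF ACCUMULATION

Claude

*Autonomous unpublished manuscript*

Without convexity, the usual fixed point argument yields a stochastic steady state in which decisions may be made by lottery. We ask when the lottery can be replaced by a time-invariant function of the stocks and the history of shocks. For an ergodic steady state in a stationary Markov environment, with a lottery of positive finite entropy, this is possible if and only if (i) that entropy does not exceed the information discarded by the state in one period, and (ii) the state does not reveal the whole history. Hence a compact, continuous model with finitely many investment projects and geometric depreciation has an optimal stationary policy with an invariant distribution whenever the entropy of the shocks exceeds the sum of the logarithmic depreciation rates. This threshold is sharp. In the Majumdar–Radner model with convex input requirements and concave utility, such a policy exists if outputs are concave. It can fail to exist otherwise, whatever the shocks and the discount factor.

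## 1. INTRODUCTION

THE LONG-RUN ANALYSIS of an economy subject to shocks presupposes a stationary process at which the economy could settle. Majumdar and Radner [12] showed that a multisector activity analysis model has an optimal policy that is a fixed function of the capital stocks and the history of shocks. This required no convexity. To obtain an invariant distribution for the policy, however, they used strict convexity to make the policy continuous. Later theories of steady states and their stability have relied on convexity, on monotonicity, or on shocks with densities.¹

In the absence of such structure there may be several optimal decisions, and every selection from them may be discontinuous. The standard remedy, due to Blume [1] and to Duffie, Geanakoplos, Mas-Colell, and McLennan [2], is to work with a convex set of transition probabilities. Lotteries or sunspots supply the convexity, and an ergodic steady state follows. But it is the steady state of an economy that receives fresh extraneous randomness in every period. One would like to know whether the original economy has one.

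We give an exact criterion for removing such a lottery. Let $L$ be the entropy of today's decision given today's state. Let $D$ be the entropy of today's state and decision given tomorrow's state. Thus $L$ is the randomness used in a period, and $D$ is the information discarded. Consider an ergodic steady state with $0<L<\infty$. Its joint distribution of states and decisions can be reproduced exactly, in a stationary process, by a function of the stocks and the history of shocks if and only if $L\le D$ and the state does not reveal the history (Theorem 3.1). The theorem uses neither continuity nor optimality. It applies to any process with the law of motion of Section 2, whether generated by a planner or by an equilibrium correspondence.

The idea is that old shocks, once their trace on the stocks has faded, can serve as a lottery. The difficulty is that the decisions based on them write them back into the stocks. The inequality $L\le D$ says that the supply is renewed as fast as it is used. When it fails, $L-D$ is the least entropy of an independent, identically distributed, finite-valued sunspot that makes up the shortage (Corollary 3.1).

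The criterion leads to a condition on primitives. Suppose that investment is chosen from a finite list of projects and capital depreciates geometrically. Under compactness and continuity alone, an optimal stationary policy with an invariant distribution exists if the entropy of the shocks exceeds the total depreciation rate (Theorem 4.1). For every depreciation rate and every finite Markov environment of smaller entropy, there is a one-good economy with no such policy (Theorem 4.2). Finally, we return to the model of [12]. There strict convexity can be dispensed with, but concavity of outputs cannot, even when the shocks have a density (Theorems 4.3 and 4.4).

The classical way of eliminating randomization, due to Dvoretzky, Wald, and Wolfowitz [3], needs atomless distributions. Its extension to discounted decision processes by Feinberg and Piunovskiy [4] preserves finitely many expected returns from a given initial distribution. We allow finitely many shocks, and we must preserve an entire distribution together with its invariance. Closer in spirit are the theorems of Sinai [19] and Propp [17], which obtain an independent process, or a mixing Markov chain, as a function of the past of a source with enough entropy. In our problem the source also drives the system being controlled.²

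Our results concern existence, and we make no claim about convergence to the steady state. The counterexamples rest on exact ties among decisions, and we do not claim that they survive perturbation. The sufficiency half of Theorem 3.1 is proved in the Appendix.

¹ See, respectively, Marimon [13]; Hopenhayn and Prescott [8] and Kamihigashi and Stachurski [9]; and Nishimura, Rudnicki, and Stachurski [15].

² Several tools are borrowed. Approximating a distribution by a randomly drawn code goes back to Wyner [20] and Han and Verdú [7]. The quantity $D$ is a version of Ruelle's folding entropy [18], and Lemma 4.1 is an analogue of the inequality proved by Liu [11] for smooth maps. Lemma 4.2 adapts a weighting argument of Miller [14].

## 2. A MODEL OF ACCUMULATION UNDER UNCERTAINTY

### 2.1. *Notation*

All spaces are standard Borel, all maps are Borel, and logarithms are natural. Relations between random variables hold almost surely. We write $p(X\mid Y)$ for the mass that the conditional law of $X$ given $Y$ puts on the realized value of $X$. Three elementary facts will be used.

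(F.1) $p(X,X'\mid Y)=p(X\mid Y)\,p(X'\mid X,Y)$.

(F.2) $p(X\mid Y,Y')>0$ on the event $p(X\mid Y)>0$.

(F.3) If the law of $(X,Y)$ is multiplied by a density $\rho$, then $p(X\mid Y)$ is multiplied by $\rho/\mathbb E(\rho\mid Y)$.

The conditional entropy is $H(X\mid Y)=-\mathbb E\log p(X\mid Y)\in[0,\infty]$. It vanishes exactly when $X$ is a function of $Y$. Mutual information is denoted by $I$. For the standard properties of both, see Gray [5].

### 2.2. *The Environment and the Law of Motion*

The *environment* $(e_t)_{t\in\mathbb Z}$ is a stationary ergodic Markov process in a space $E$, with marginal law $\nu$. Its *history* is $h_t=(\dots,e_{t-1},e_t)$, and its *entropy* is

$$\eta=H(e_0\mid e_1).$$

For a finite chain, $\eta$ is the usual entropy rate. If the law of $e_0$ given $e_1$ is atomless, then $\eta=\infty$. An arbitrary stationary ergodic process of shocks is accommodated by letting $e_t$ be its whole past, in which case $\eta=0$.

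The stocks $k_t$ lie in a space $K$ and the decisions $z_t$ in a space $A$. The *state* is $s_t=(e_t,k_t)\in S=E\times K$, and

$$k_{t+1}=G(e_t,e_{t+1},k_t,z_t).\tag{2.1}$$

Together with the transition law of the environment, (2.1) determines the law $q(\cdot\mid s,z)$ of the next state.

### 2.3. *Steady States*

A *stationary program* is a stationary process $(s_t,z_t)_{t\in\mathbb Z}$ in which $e_0$ has law $\nu$ and the law of $s_{t+1}$ given $(s_j,z_j)_{j\le t}$ is $q(\cdot\mid s_t,z_t)$. The law $m$ of $(s_0,z_0)$ in such a program is a *steady state*. Equivalently, $m$ is a probability on $S\times A$ whose marginal on $E$ is $\nu$ and whose marginal $\mu$ on $S$ satisfies $\mu=\int q\,dm$.

Write $m(ds,dz)=\mu(ds)\pi(dz\mid s)$. Drawing each $z_t$ afresh from the lottery $\pi(\cdot\mid s_t)$ gives the *Markov program* of $m$. We call $m$

- *ergodic* if its Markov program is ergodic;
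- *forgetful* if, in its Markov program, $h_0$ is not a function of $s_0$;
- *purifiable* if it is the steady state of some stationary program in which $z_t=f(h_t,k_t)$ for a fixed function $f$.

In the last case $f$ is a *stationary policy* in the sense of [12], and the law of $(h_0,k_0)$ is an *invariant distribution* for $f$. Conversely, an invariant distribution for $f$ generates such a program. Invariant distributions are always understood to agree with the given law of the environment.

The two entropies of the Introduction are

$$L(m)=H(z_0\mid s_0),\qquad D(m)=H(s_0,z_0\mid s_1).$$

They depend only on $m$, since $m$ and $q$ determine the law of $(s_0,z_0,s_1)$. We abbreviate

$$\pi_t=p(z_t\mid s_t),\qquad b_t=p(s_t,z_t\mid s_{t+1}).$$

### 2.4. *Optimality*

The planner chooses $z_t\in\phi(s_t)$ to maximize $\mathbb E\sum_{t\ge0}\delta^tv(s_t,z_t)$, where $0<\delta<1$. The following assumption is needed only in statements about optimality.

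ASSUMPTION C: $E$, $K$, and $A$ are compact metric spaces. The transition law of the environment is weakly continuous, and $G$ is continuous. The correspondence $\phi$ is continuous with nonempty compact values, and $v$ is continuous on its graph.

By the contraction argument and the maximum theorem, the value function is then continuous. The correspondence $\psi$ of maximizers in the optimality equation has a closed graph and a Borel selection. A plan is optimal if and only if $z_t\in\psi(s_t)$ for all $t$. We call a steady state *optimal* if it is carried by the graph of $\psi$.

PROPOSITION 2.1: *Under Assumption* C, *the set of optimal steady states is nonempty and compact, and it has an ergodic member.*

PROOF: The argument is standard (see [1, 2]). Follow any optimal plan with $e_0$ distributed as $\nu$. The time averages of the laws of $(s_t,z_t)$ have weak limit points. These are optimal steady states, because $q$ is weakly continuous and $\psi$ has a closed graph. The same two facts give compactness. Since $\nu$ is ergodic, almost every ergodic component of the Markov program of an optimal steady state again gives an optimal steady state. *Q.E.D.*

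If an optimal steady state is purifiable, its function $f$ can be changed on a null set so as to select from $\psi$ everywhere. Therefore *an optimal stationary policy with an invariant distribution exists if and only if some optimal steady state is purifiable.*

## 3. THE ELIMINATION OF LOTTERIES

A steady state with $L(m)=0$ involves no lottery and is trivially purifiable. Our main result settles every other ergodic case of finite entropy.

THEOREM 3.1: *Let $m$ be an ergodic steady state with $0<L(m)<\infty$. Then $m$ is purifiable if and only if it is forgetful and $L(m)\le D(m)$.*

Necessity does not require ergodicity.

LEMMA 3.1: *Let $m$ be a steady state with $L(m)<\infty$.*

(i) *In any stationary program with steady state $m$, the law of a finite stretch of the process is absolutely continuous with respect to its law in the Markov program.*

(ii) *If $m$ is purifiable, then $L(m)\le D(m)$. If also $L(m)>0$, then $m$ is forgetful.*

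PROOF: Since $L(m)<\infty$, the lottery is purely atomic, and in the given program $z_t$ is one of its atoms. Put $\rho_t=p(z_t\mid s_0,z_0,\dots,s_t)$, computed in that program. Both programs start from $\mu$ and use $q$. Hence the path $\gamma=(s_0,z_0,\dots,s_n)$ has density $\prod_{t<n}\rho_t/\pi_t$ with respect to its Markov law. This proves (i).

In the Markov program, $p(\gamma\mid s_n)=\prod_{t<n}b_t$. The law of $s_n$ is $\mu$ in both programs. By (F.3), in the given program,

$$1\ge p(\gamma\mid s_n)=\prod_{t<n}b_t\rho_t/\pi_t .$$

We may suppose $D(m)<\infty$. Taking logarithms and expectations, and using stationarity, we get

$$n\,[L(m)-D(m)]\le\sum_{t<n}H(z_t\mid s_0,z_0,\dots,s_t)\le\sum_{t<n}H(z_0\mid e_{-t},\dots,e_0,k_0).$$

The last terms are finite and decrease to $H(z_0\mid h_0,k_0)$, which is zero if $z_0=f(h_0,k_0)$. Dividing by $n$ and letting $n\to\infty$ gives $L(m)\le D(m)$.

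If $m$ is not forgetful, each $e_{-j}$ is a function of $s_0$ in the Markov program. By (i) the same is true in the given program. Then $z_0=f(h_0,k_0)$ is a function of $s_0$, and $L(m)=0$. *Q.E.D.*

By a *sunspot* we mean a sequence $(\xi_t)$ of independent, identically distributed, finite-valued variables, independent of the environment. Adjoining it means replacing $e_t$ by $(e_t,\xi_t)$, with $G$ unchanged.

COROLLARY 3.1: *Let $m$ be ergodic with $L(m)<\infty$, and adjoin a sunspot of entropy $\zeta>0$. The enlarged model has a purifiable steady state with marginal $m$ if and only if $\zeta\ge L(m)-D(m)$.*

PROOF: Let $\tilde m$ be a steady state of the enlarged model with marginal $m$. Then $\xi_0$ is independent of $s_0$, and $\xi_1$ is independent of $(s_0,\xi_0,z_0,s_1)$. The chain rule gives

$$L(\tilde m)=L(m)-\zeta+H(\xi_0\mid s_0,z_0),\qquad D(\tilde m)=D(m)+H(\xi_0\mid s_0,z_0).$$

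Necessity follows from Lemma 3.1. For sufficiency, let $\tilde m$ be the product of $m$ and the law of $\xi_0$. It is ergodic, and it is forgetful because the state does not reveal $\xi_{-1}$. Either $L(\tilde m)=0$ or Theorem 3.1 applies. *Q.E.D.*

REMARK: When $e_t$ is the whole past of the shocks, no steady state is forgetful, since $m$ already prescribes how decisions depend on history. Corollary 3.1 still applies, and so it covers arbitrary stationary ergodic shocks.

## 4. OPTIMAL POLICIES WITH INVARIANT DISTRIBUTIONS

### 4.1. *Indivisible Investment and Depreciation*

ASSUMPTION D: $A$ is finite, $K$ is a compact subset of $\mathbb R^n$, and

$$G(e,e',k,z)=\Lambda k+g(e,e',z),$$

where $\Lambda$ is a diagonal matrix with diagonal entries $\Lambda_i\in(0,1)$.

Thus $z$ is a project, $g$ is the possibly random addition it makes to the stocks, and $\Lambda_i$ is the fraction of good $i$ that survives a period. The *total depreciation rate* is $d=\sum_i\log(1/\Lambda_i)$.

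LEMMA 4.1: *Under Assumption* D, *every steady state satisfies* $\eta-d\le D(m)-L(m)\le\eta$.

PROOF: Let $U$ be an independent standard normal vector, and let $\mathsf h$ denote differential entropy. Put $X=k_0+\varepsilon U$ and

$$X'=k_1+\varepsilon\Lambda U=\Lambda X+g(e_0,e_1,z_0).$$

All differential entropies below are finite, because $K$ is bounded. Given $e_0$, the variable $e_1$ is independent of $(X,z_0)$. Hence $\mathsf h(X'\mid e_0,e_1,z_0)=\mathsf h(X\mid e_0,z_0)-d$. By stationarity it follows that

$$I(e_0,z_0;X'\mid e_1)-I(z_0;X\mid e_0)=\mathsf h(X'\mid e_1)-\mathsf h(k_1+\varepsilon U\mid e_1)+d.\tag{4.1}$$

Given $s_1$, the vector $k_1+\varepsilon U$ is distributed as $X'$ plus independent noise. Independent noise raises differential entropy, so (4.1) is at most $d$. The right side of (4.1) also equals $I(k_1;X'\mid e_1)-I(k_1;k_1+\varepsilon U\mid e_1)$, which is nonnegative by the data processing inequality.

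Let $\varepsilon\to0$. By lower semicontinuity and data processing, each term on the left of (4.1) tends to its value without noise. Thus

$$J=I(e_0,z_0;k_1\mid e_1)-I(z_0;k_0\mid e_0)\in[0,d].$$

Since $(e_0,z_0,s_1)$ determines $k_0$, we have $D(m)=H(e_0,z_0\mid s_1)$. Therefore

$$D(m)+I(e_0,z_0;k_1\mid e_1)=H(e_0,z_0\mid e_1)=\eta+L(m)+I(z_0;k_0\mid e_0).$$

Both informations are finite, so $D(m)+J=\eta+L(m)$. *Q.E.D.*

THEOREM 4.1: *Under Assumption* D, *if $\eta>d$, every ergodic steady state is purifiable. If Assumption* C *also holds, there is an optimal stationary policy with an invariant distribution.*

PROOF: Let $m$ be ergodic. Since $A$ is finite, $L(m)<\infty$, and Lemma 4.1 gives $D(m)>L(m)$. Suppose $m$ were not forgetful, so that $h_t$ is a function of $s_t$ in its Markov program. Regard that program as one for the environment $(h_t)$. This changes neither $L$ nor $D$, but the new environment has entropy zero. Lemma 4.1 then gives $D(m)\le L(m)$, a contradiction. Now apply Theorem 3.1 and Proposition 2.1. *Q.E.D.*

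For example, one good that loses ten per cent per period has $d\approx0.105$. A symmetric two-state shock that switches with probability $0.03$ has $\eta\approx0.135$. This much uncertainty suffices for every continuous return function and every discount factor. The threshold cannot be lowered, although we leave the case $\eta=d$ open.

THEOREM 4.2: *Let $0<\Lambda<1$, and let the environment be a finite irreducible Markov chain with $\eta<d=\log(1/\Lambda)$. There is a one-good model with survival fraction $\Lambda$, satisfying Assumptions* C *and* D, *in which no optimal stationary policy has an invariant distribution, whatever the discount factor.*

PROOF: Fix $\gamma\in(\eta,d)$, and put $\beta=1/\Lambda$ and $A=\{0,\dots,\lceil\beta\rceil-1\}$. We use three published facts. There is a minimal, uniquely ergodic subshift of entropy $\gamma$ (Grillenberger [6]). A subshift without periodic points embeds in every mixing shift of finite type with larger entropy (Krieger [10]). The $\beta$-shift, whose sequences satisfy $\sum_{j\ge1}\Lambda^jx_j\le1$, contains mixing shifts of finite type with entropy arbitrarily near $\log\beta$ (Parry [16]).

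We thus obtain a minimal, uniquely ergodic $\Sigma\subset A^{\mathbb Z}$ of entropy $\gamma$ with

$$0<\sum_{j\ge1}\Lambda^jx_j\le1\qquad(x\in\Sigma).$$

The first inequality holds because no sequence of an infinite minimal subshift ends in zeros. Let $\Gamma$ be the compact set of numbers $k=\sum_{j\ge0}\Lambda^jx_j$ with $x\in\Sigma$. Such a number determines its digit $x_0=\lceil k\rceil-1$, and hence all of $x_0,x_1,\dots$. For each $k\in\Gamma$ there is $z\in A$ with $\Lambda k+z\in\Gamma$. For any such $z$, the digits of $\Lambda k+z$ are $z$ followed by those of $k$.

Take $K=[0,\max A/(1-\Lambda)]$, $G=\Lambda k+z$, and $\phi\equiv A$. Let $B$ be the set of pairs $(k,z)$ such that $\Lambda\hat k+z\in\Gamma$ for some point $\hat k$ of $\Gamma$ nearest to $k$. It is closed and projects onto $K$. Let $v$ be minus the distance from $(k,z)$ to $B$. The value function is zero, and $z$ is optimal exactly when $(k,z)\in B$.

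In an optimal stationary program, $\operatorname{dist}(k_{t+1},\Gamma)\le\Lambda\operatorname{dist}(k_t,\Gamma)$. Stationarity forces $k_t\in\Gamma$, with digits $z_{t-1},z_{t-2},\dots$. By unique ergodicity, $H(z_0\mid k_0)=\gamma$. Moreover $k_1$ and $(k_0,z_0)$ determine each other. Expanding $H(e_0,z_0,e_1\mid k_0)$ in two ways gives

$$H(e_0\mid k_0)+L(m)+\eta=\gamma+H(e_1\mid k_1)+D(m).$$

So $L(m)-D(m)=\gamma-\eta>0$ for every optimal steady state. By Lemma 3.1, none is purifiable. *Q.E.D.*

### 4.2. *The Activity Analysis Model*

In [12] the shocks $\omega_t$ lie in a compact metric space $W$, and their conditional law depends weakly continuously on their past. We let $e_t$ be that past. A decision is a vector $z\ge0$ of activity levels, subject to a labor constraint $l(e,z)\le M(e)$ and an input constraint $R(e,z)\le k$. The return is $u(k-R(e,z))$, and $k_{t+1}=P(e_{t+1},z_t)$. Besides the condition on the shocks, Assumptions A.1–A.8 of [12] require the following.

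- The functions $l$, $R$, and $P$ are sums, over activities, of continuous nonnegative terms that vanish at level zero. The labor supply $M$ is continuous and positive.
- Labor requirements are convex and strictly increasing in the level. Input requirements are convex and nondecreasing. Each input requirement is either identically zero, or positive at all positive levels and all histories.
- The utility $u$ is bounded, continuous, concave, and nondecreasing.

Stocks and decisions can then be confined to compact convex sets, and $\phi$ is continuous [12, Proposition 3.1]. So Assumption C holds. We first show that the strict convexity assumption A.9 of [12], which excludes linear technologies, is not needed for a steady state.³

³ Concavity of outputs is implicit in the convex technology announced in the introduction of [12], but is not listed among A.1–A.9. Note also that A.9 makes the zero stock absorbing. Dropping it admits activities that use only labor.

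THEOREM 4.3: *Under* A.1–A.8 *of* [12], *if $P(e,\cdot)$ is concave, there is an optimal stationary policy with an invariant distribution.*

PROOF: Choose an optimal steady state $m$ minimizing $\int|z|^2dm$, and take its Markov program. For $t\ge0$ put $\bar z_t=\mathbb E(z_t\mid e_t,k_0)$, and let $\bar k_0=k_0$ and $\bar k_{t+1}=P(e_{t+1},\bar z_t)$.

Given $e_t$, the variable $e_{t+1}$ is independent of $(z_t,k_0)$. So Jensen's inequality gives $\bar k_t\ge\mathbb E(k_t\mid e_t,k_0)$. Applied to $l$, $R$, and $u$, it then shows that $(\bar z_t)$ is feasible from $s_0$ and yields at least the expected utility of $(z_t)$. This plan is therefore optimal.

Since $\bar z_t$ is a conditional expectation of $\mathbb E(z_t\mid s_t)$,

$$\mathbb E|\bar z_t|^2\le\int|z|^2dm-\mathbb E|z_0-\mathbb E(z_0\mid s_0)|^2 .$$

Averaging over time as in Proposition 2.1 gives an optimal steady state with the same bound. By minimality, $z_0=\mathbb E(z_0\mid s_0)$, so $L(m)=0$. *Q.E.D.*

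Without concavity the conclusion fails, however random the shocks are.

THEOREM 4.4: *For every $W$, every $\delta\in(0,1)$, and every $\gamma>0$, there is an economy with four goods, three activities, linear labor and input requirements, and nondecreasing outputs that has the following property. For every shock process on $W$ of the above kind,* A.1–A.8 *hold and every optimal steady state has $L(m)\ge\gamma$. In particular, no optimal stationary policy has an invariant distribution.*

The proof needs a closed set of records that can always be continued, but never predictably. Let $C$ be the Cantor set, put $\theta=\exp\gamma$, and fix an integer $N>\theta$. Let $\mathcal X$ be the space of sequences $x=(c_i,a_i)_{i\le0}$ in $C\times\{1,\dots,N\}$. Write $\sigma x$ for $x$ with its last pair deleted, and $x(c,a)$ for $x$ with a pair appended.

LEMMA 4.2: *There is a nonempty closed $\Gamma\subset\mathcal X$ such that:* (i) *for all $x\in\Gamma$ and $c\in C$, some $x(c,a)$ lies in $\Gamma$;* (ii) *every stationary process $(c_t,a_t)$ whose pasts $x_t$ lie in $\Gamma$ has $H(a_0\mid x_{-1},c_0)\ge\gamma$.*

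PROOF: Let $g_1,g_2,\dots$ be uniformly dense among the continuous maps from $\mathcal X\times C$ to strictly positive probability vectors on $\{1,\dots,N\}$. Put $r_j(x)=\theta g_j(a_0\mid\sigma x,c_0)$ and

$$\Psi_n(x)=\sum_{j\ge1}2^{-j}\sum_{i=1}^n r_j(x)\,r_j(\sigma x)\cdots r_j(\sigma^{i-1}x),\qquad\Psi_0=0.$$

These functions are continuous and increase to a limit $\Psi$. The average of $\Psi_{n+1}(x(c,a))$ over $a$ is $(\theta/N)(1+\Psi_n(x))$, and the same identity holds for $\Psi$.

Let $B=\theta/(N-\theta)$, so that $(\theta/N)(1+B)=B$. By induction the compact sets $\{\Psi_n\le B\}$ are nonempty. So is their intersection $\Gamma=\{\Psi\le B\}$, and the identity for $\Psi$ gives (i).

On $\Gamma$, all the products with index $j$ are at most $2^jB$. For a stationary process in $\Gamma$ this forces $\mathbb E\log r_j\le0$, that is, $-\mathbb E\log g_j(a_0\mid x_{-1},c_0)\ge\gamma$. The infimum of the left side over $j$ is $H(a_0\mid x_{-1},c_0)$. *Q.E.D.*

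PROOF OF THEOREM 4.4: Identify the Cantor space $\mathcal X$ with a subset of $[1,2]$, and fix a continuous surjection $\rho:C\to W$. Choose points $y_n\notin\mathcal X$ that separate the points of $\mathcal X$. On $\mathcal X$ define

$$\beta(x)=\sum_n\varepsilon_n1\{x>y_n\},\qquad\alpha=\beta\circ\sigma .$$

Locally constant functions on $\mathcal X$ are Lipschitz. So for small enough $\varepsilon_n>0$, both $\alpha$ and $\beta$ are 1-Lipschitz with values in $[0,1]$, and $\beta$ is strictly increasing on $\mathcal X$. Extend them to $\mathbb R_+$ by linear interpolation, with value zero at zero and constant beyond $\max\mathcal X$.

Let $\chi(\omega,x)$ be the distance, in the sum metric, from $(\omega,x)$ to the compact set $\{(\rho(c_0(x')),x'):x'\in\Gamma\}$. Put

$$\Xi(\omega,x)=\chi(\omega,x)+4\operatorname{dist}(x,\Gamma),$$

$$Q(\omega,x)=8x-\alpha(x)-2\delta\beta(x)-\Xi(\omega,x)+\Xi(\omega,0).$$

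Then $Q$ is nondecreasing in $x$ and vanishes at $x=0$.

The activity levels are $z=(w,x,y)$, and the labor constraint is $w+x+y\le3$. The only produced input is $y$ units of good 4, whose stock we denote by $\kappa$. Levels chosen at date $t$ yield, at date $t+1$, the outputs

$$\big(10w+11y+Q(\omega_t,x),\;\;x+\alpha(x),\;\;x+y,\;\;\beta(x)\big).$$

Utility is the amount of good 1 plus twice the smaller of the amounts of goods 2 and 3, truncated at a level that is never reached. Assumptions A.1–A.8 hold.

The outputs of date $t+1$ give utility

$$10(w_t+x_t+y_t)+2y_t-2\delta\beta(x_t)-|\alpha(x_t)-y_t|-\Xi(\omega_t,x_t)+\Xi(\omega_t,0).$$

Since $\kappa_{t+1}=\beta(x_t)$, the planner in effect minimizes $\mathbb E\sum_t\delta^t\ell_t$, where

$$\ell_t=10(3-w_t-x_t-y_t)+2(\kappa_t-y_t)+|\alpha(x_t)-y_t|+\Xi(\omega_t,x_t).$$

Each of the four terms is nonnegative.

Consider any plan starting from $\kappa_0\le1$, and put $d_t=\operatorname{dist}(x_t,\Gamma)$ and $d_{-1}=0$. Form a new plan that replaces $x_t$ by its smallest nearest point in $\Gamma$, uses all of good 4, and assigns the remaining labor to $w$. It is feasible. By the Lipschitz bounds, its loss at date $t$ is at most

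$$|\alpha(x_t)-\kappa_t|+\chi(\omega_t,x_t)+2d_t+d_{t-1}\le\ell_t-2d_t+d_{t-1}.$$

The total loss falls by at least $(2-\delta)\sum_t\delta^td_t$. So optimal plans have $x_t\in\Gamma$.

In an optimal stationary program, therefore, $\kappa_t=\beta(x_{t-1})$ with $x_{t-1}\in\Gamma$. From such a state, Lemma 4.2(i) and a measurable selection give a plan with no loss at all: at each date, append a pair $(c,a)$ with $\rho(c)$ equal to the current shock. Hence $\ell_t=0$ for all $t$. As $\beta$ is injective on $\mathcal X$, this means $x_t=x_{t-1}(c_t,a_t)$ with $\rho(c_t)=\omega_t$.

The state $s_0$ is thus a function of $(x_{-1},c_0)$, and Lemma 4.2(ii) gives $L(m)\ge H(a_0\mid s_0)\ge\gamma$. The state already contains the history, so a purifiable steady state would have $L(m)=0$. *Q.E.D.*

## APPENDIX

PROOF OF SUFFICIENCY IN THEOREM 3.1: Call a steady state *admissible* if it is ergodic and forgetful, $L<\infty$, and $L\le D$. We first draw at random a policy that depends on finitely many past shocks, and show that it nearly preserves $m$ (L.a.1 and L.a.2). Occasional lotteries then make the preservation exact (L.a.3). Finally, we show that the step can be repeated (L.a.4).

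Fix an admissible $m$. Unless otherwise stated, probabilities refer to its Markov program. Read backward, that program is again Markov: given everything from date $t+1$ on, $(s_t,z_t)$ is drawn from a kernel depending only on $s_{t+1}$. All conditional laws of the past given a state are computed from one fixed version of this kernel.

For $1\le j<j'$, the Markov property gives

$$p(e_0\mid e_1,\dots,e_j,k_j)=p(e_0\mid e_1,\dots,e_{j'},k_j,k_{j'}).\tag{a.1}$$

If $e_{-j}$ were a function of $(e_{-j+1},\dots,e_0,k_0)$ for every $j$, then by induction $h_0$ would be a function of $s_0$. So for some $r\ge1$, and by (a.1) for every larger $r$,

$$e_0\text{ is not a function of }(e_1,\dots,e_r,k_r).\tag{a.2}$$

Fix such an $r$. Let $\mathcal G_j$ be generated by the $e_i$ with $i>j$ and the $k_i$ with $i\ge j+r$. Let $\theta_j$ be the greater of $1/2$ and the largest atom of the law of $e_j$ given $\mathcal G_j$. That law depends only on $(e_{j+1},\dots,e_{j+r},k_{j+r})$. By (a.2), $\mathbb E\log\theta_0=-4c$ for some $c>0$.

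Fix an integer $C>2$ and put $T=CN$, where $N$ will be large. For $t<T$, let $\Omega_t$ be the event that the following three conditions hold:

$$\prod_{j=\tau}^{\sigma-1}b_j\Big/\prod_{j=\tau}^{\sigma}\pi_j\le\exp(cN)\qquad(0\le\tau\le\sigma\le t);\tag{a.3}$$

$$p(e_{\tau-N},\dots,e_{\tau-1}\mid s_\tau)\le\exp(-2cN)\qquad(N\le\tau\le t);\tag{a.4}$$

$$\text{the strings }(e_{j-N},\dots,e_j),\ N\le j\le t,\text{ are distinct.}\tag{a.5}$$

These events decrease with $t$, and $\Omega_t$ depends only on $(s_j,z_j)_{0\le j\le t}$.

L.a.1. *As $N\to\infty$, $\Pr(\Omega_{T-1})\to1$.*

PROOF: We have $\mathbb E\log(b_0/\pi_0)=L-D\le0$. If $D=\infty$, truncate $\log b_j$ from below so that this mean is finite and still nonpositive. By the ergodic theorem, the partial sums up to date $T$ differ from their means by $o(T)$ uniformly, and $\max_{j<T}|\log\pi_j|=o(T)$. So (a.3) holds with probability tending to one.

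Let $B$ be the event that every product of $N-r$ consecutive $\theta_j$ with $0\le j<T$ is at most $\exp(-3cN)$. For the same reason, $\Pr(B)\to1$. Suppose that on an interval of $N-r$ such dates we have $\mathcal G_j$-measurable guesses $\hat e_j$. Conditioning successively, starting with the earliest date, shows that $\mathbb E\prod_j(1\{e_j=\hat e_j\}/\theta_j)\le1$. Hence

$$\Pr(B,\text{ and all the guesses are right})\le\exp(-3cN).\tag{a.6}$$

Taking $\hat e_j=e_{j+\Delta}$ with $\Delta>0$, we see that (a.5) fails on $B$ with probability at most $T^2\exp(-3cN)$.

Next, draw a string $(\hat e_{\tau-N},\dots,\hat e_{\tau-1})$ from the law of the true string given $s_\tau$. Use for this an independent uniform variable, adjoined to every $\mathcal G_j$. The guesses with $j\le\tau-r$ are $\mathcal G_j$-measurable, so (a.6) gives

$$\mathbb E\big[1_B\,p(e_{\tau-N},\dots,e_{\tau-1}\mid s_\tau)\big]\le\exp(-3cN).$$

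By Markov's inequality, (a.4) fails on $B$ with probability at most $T\exp(-cN)$. *Q.E.D.*

Call $y_t=(e_{t-2N},\dots,e_t,k_t)$ the *observation* at date $t$. For a function $F$ from observations to decisions, and for $2N\le t<T$, put

$$X_t=1_{\Omega_t}\prod_{j=2N}^t\frac{1\{z_j=F(y_j)\}}{\pi_j},\qquad Z_t=\mathbb E(X_t\mid s_t,z_t).$$

Thus $X_t$ is the density of the process that follows $F$ from date $2N$ on and is stopped on leaving the events $\Omega_j$.

L.a.2. *Given $\varepsilon>0$, for all large $N$ there is a function $F$ with*

$$\mathbb EZ_{T-1}-\sum_{t=2N}^{T-1}\mathbb E(Z_t-1)^+>1-\varepsilon .$$

PROOF: Choose $\Phi$ so that $\Phi(s,U)$ has law $\pi(\cdot\mid s)$ when $U$ is uniform on $[0,1]$. Take a finite partition of the space of observations, and attach independent uniform variables to its cells. Define $F(y)=\Phi(s,U)$, where $s$ is the state contained in $y$ and $U$ is the variable of its cell. Write $\mathbb E_F$ for expectation over this choice.

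Fix $t$, and put $Z_t^0=\Pr(\Omega_t\mid s_t,z_t)$. Let $\gamma$ and $\gamma'$ be two paths on $[0,t]$ that share $(s_t,z_t)$ and are conditionally independent given it. Primes refer to $\gamma'$. Then

$$\mathbb E_F\mathbb E(Z_t-Z_t^0)^2=\mathbb E\,\mathbb E_F\big[(X_t-1_{\Omega_t})(X_t'-1_{\Omega'_t})\big].\tag{a.7}$$

The integrand vanishes unless both paths lie in $\Omega_t$, so suppose that they do. By (a.5), no observation repeats within either path. Say that a date $j\in[2N,t]$ is *matched with shift* $\Delta$ if $y_j'=y_{j+\Delta}$ and $j+\Delta\in[2N,t]$. The shift $\Delta(j)$ is then unique. Put

$$Y=\prod_{j\text{ matched}}\frac{1\{z'_j=z_{j+\Delta(j)}\}}{\pi_{j+\Delta(j)}} .$$

Once the partition separates all distinct observations of the two paths, the inner expectation in (a.7) equals $Y-1$. For fixed $N$, the variable $X_t$ is bounded, by (a.3) with $\tau=\sigma$. Let the partition run through a refining sequence that separates points. By dominated convergence, the limit of (a.7) is at most

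$$\mathbb E\big[1_{\Omega_t}1_{\Omega_t'}\,Y\,1\{\text{some date is matched}\}\big].\tag{a.8}$$

Suppose $Y>0$. Divide the matched dates into *runs*, meaning maximal intervals $[\tau,\sigma]$ with a common shift $\Delta$. We claim that no date in $[\tau-N,\tau-1]$ is matched.

Indeed, let such a date $j$ be matched with shift $\Delta'$. The string $(e'_{j-N},\dots,e'_j)$ is part of both $y'_j$ and $y'_\tau$. It therefore occurs in $\gamma$ ending at date $j+\Delta'$ and also at date $j+\Delta$. By (a.5), $\Delta'=\Delta$. Now $Y>0$ gives $z'_j=z_{j+\Delta}$, and the match at $\tau$ gives $e'_{j+1}=e_{j+1+\Delta}$. By the law of motion (2.1), date $j+1$ is matched with shift $\Delta$. Continuing in this way, all dates from $j$ to $\tau$ are so matched, contrary to maximality. This proves the claim.

The intervals $[\tau-N,\sigma]$ of different runs are thus disjoint. Fix $\gamma\in\Omega_t$ and a list of $n$ triples $(\tau,\sigma,\Delta)$ with disjoint intervals. Each triple requires $\gamma'$ to copy, with shift $\Delta$, the states and decisions of $\gamma$ on $[\tau,\sigma]$ and its shocks on $[\tau-N,\tau-1]$. Given $\gamma$ and the part of $\gamma'$ from date $\sigma$ on, the probability of this is at most

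$$\Big(\prod_{j=\tau+\Delta}^{\sigma+\Delta-1}b_j\Big)\,p(e_{\tau+\Delta-N},\dots,e_{\tau+\Delta-1}\mid s_{\tau+\Delta}).$$

The run contributes the factor $\prod_{j=\tau+\Delta}^{\sigma+\Delta}\pi_j^{-1}$ to $Y$. By (a.3) and (a.4), the product of these two quantities is at most $\exp(-cN)$.

Since the intervals are disjoint, successive conditioning bounds the contribution of the list by $\exp(-cNn)$. There are at most $T^{3n}$ lists of length $n$. So for large $N$, (a.8) is at most

$$\sum_{n\ge1}\big(T^3\exp(-cN)\big)^n\le2T^3\exp(-cN).$$

For a fine enough partition, (a.7) is at most $3T^3\exp(-cN)$ for every $t$. Some realization of $F$ then satisfies

$$\sum_t\mathbb E|Z_t-Z^0_t|\le T\big(3T^3\exp(-cN)\big)^{1/2},$$

and the right side tends to zero. Since $Z_t^0\le1$ and, by L.a.1, $\mathbb EZ^0_{T-1}\to1$, the assertion follows. *Q.E.D.*

L.a.3. *Given $\varepsilon>0$, there are $n\ge1$, a function $F$, and a stationary program with steady state exactly $m$ in which $\Pr\{z_0\ne F(e_{-n},\dots,e_0,k_0)\}<2\varepsilon$.*

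PROOF: Take $C>2/\varepsilon$, take $N$ and $F$ from L.a.2, and put $n=2N$. We define a program on the dates $0,\dots,T-1$, starting with $s_0$ distributed as $\mu$. Before date $2N$, use the lottery $\pi$ and call every path *regular*.

At a date $t\ge2N$, a path that has been regular so far proposes the decision $F(y_t)$. If the path so extended lies in $\Omega_t$, the proposal is accepted with probability

$$\rho_t=\min\{1,1/Z_t(s_t,F(y_t))\}.$$

In every other case the path ceases to be regular for the rest of the block. Note that membership in $\Omega_t$ requires the proposal to be an atom of $\pi(\cdot\mid s_t)$.

The paths regular through date $t$ have density $X_t\rho_{2N}\cdots\rho_t$ with respect to the Markov program. Their marginal $m_t$ on $(s_t,z_t)$ has density at most $\rho_tZ_t\le1$ with respect to $m$. Hence $m-m_t$ is a nonnegative measure. On all other paths, draw $z_t$ from the conditional law of $z$ given $s$ under $m-m_t$.

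If $s_t$ has law $\mu$, these other paths have the same state marginal as $m-m_t$. So $(s_t,z_t)$ has law $m$, and $s_{t+1}$ has law $\mu$. By induction this holds throughout the block.

In the Markov program, $X_t$ is a supermartingale. The probability of remaining regular to the end is therefore at least

$$\mathbb EX_{T-1}-\sum_t\mathbb E[X_t(1-\rho_t)]=\mathbb EZ_{T-1}-\sum_t\mathbb E(Z_t-1)^+>1-\varepsilon .$$

Since $s_T$ has law $\mu$, blocks can be chained over all of $\mathbb Z$, each depending on the past only through its initial state. Shift time by an independent variable uniform on $\{0,\dots,T-1\}$. The result is a stationary program with steady state $m$, which departs from $F$ with probability less than $2/C+\varepsilon$. *Q.E.D.*

The *$n$-window model* is the original model with $e_t$ replaced by $(e_{t-n},\dots,e_t)$. This is again a stationary ergodic Markov environment.

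L.a.4. *Given $\varepsilon\in(0,1)$, some $n$-window model with $n\ge1$ has an admissible steady state $m'$ with marginal $m$, under which the decision equals a function of the state with probability greater than $1-3\varepsilon$.*

PROOF: Take $n$ from L.a.3. Let $m^1$ and $m^0$ be the laws of $(e_{-n},\dots,e_0,k_0,z_0)$ in the program of L.a.3 and in the Markov program of $m$, respectively. Both are steady states of the window model with marginal $m$. So is $m'=(1-\varepsilon)m^1+\varepsilon m^0$, which has the stated accuracy. It remains to prove that $m'$ is admissible.

By Lemma 3.1(i), $m'$ is equivalent to $m^0$. Hence the Markov programs of $m'$ and $m^0$ have equivalent laws on every finite stretch of dates. The latter is just the Markov program of $m$ with windows recorded.

A stationary Markov process is ergodic exactly when every function of its current value that is almost surely unchanged by one step is constant. This depends only on the null sets of the two-period law, so $m'$ is ergodic. If $m'$ were not forgetful, $e_{-j}$ would be a function of $(e_{-n},\dots,e_0,k_0)$ for every $j$, in both programs. This contradicts (a.2) for large $r$. Also $L(m')\le L(m)<\infty$.

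To prove $L(m')\le D(m')$, work in the Markov program of $m'$. Write its state as $(w_t,s_t)$, where $w_t=(e_{t-n},\dots,e_{t-1})$. Let $\pi'_t$ and $b'_t$ be the counterparts of $\pi_t$ and $b_t$ for this state, and put $p_t=p(w_t\mid s_t)$.

Given $(s_0,z_0)$, the state $s_1$ is independent of $w_0$. Also $w_1$ is a function of $(w_0,s_0)$. So (F.1) gives

$$p_1b'_0=p(w_0,s_0,z_0\mid s_1)=b_0\,p(w_0\mid s_0,z_0)=b_0\,p_0\,\pi_0'/\pi_0.\tag{a.9}$$

Suppose first that $p_0>0$ almost surely. By (a.9),

$$\sum_{t<T}\log(b'_t/\pi'_t)=\sum_{t<T}\log(b_t/\pi_t)+\log p_0-\log p_T .$$

The summands have integrable positive parts, and the last two terms are bounded in probability. Dividing by $T$ and using the ergodic theorem gives $L(m')-D(m')=L(m)-D(m)\le0$, the value $-\infty$ being allowed.

Suppose instead that $\Pr(p_0=0)>0$. By (F.1) and stationarity, there is $j\le n$ such that $p(e_0\mid e_1,\dots,e_j,k_j)=0$ with positive probability. By (F.3), this property holds in the program of $m'$ if and only if it holds in that of $m$. In the latter, (a.1) and (F.2) carry it from $j$ to $n+1$. So it holds for $n+1$ in both. Since

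$$b'_0\le p(e_{-n}\mid e_{-n+1},\dots,e_1,k_1),$$

we have $b'_0=0$ with positive probability, and $D(m')=\infty$. *Q.E.D.*

We can now finish the proof. A window model of a window model is itself a window model. Applying L.a.4 repeatedly gives integers $n_1<n_2<\cdots$ and steady states $m_{(i)}$ of the $n_i$-window models. Each has its predecessor as a marginal, and the first has marginal $m$. Under $m_{(i)}$, the decision equals a function $F_i(e_{-n_i},\dots,e_0,k_0)$ with probability at least $1-2^{-i}$.

By Kolmogorov's theorem, these measures are the marginals of a single law $m_{(\infty)}$ of $(h_0,k_0,z_0)$. It is a steady state for the environment $(h_t)$, because the invariance equation holds on every finite window. By the Borel–Cantelli lemma, $z_0=F_i$ for all large $i$, almost surely. Hence $z_0=f(h_0,k_0)$ for a Borel function $f$. The Markov program of $m_{(\infty)}$ gives a stationary program that follows $f$ and has steady state $m$. *Q.E.D.*
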